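\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Square negative correlation on hyperplane projections]{The square negative correlation property on all hyperplane projections of $\ell_p^n$-balls, $p\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for $2\le p<\infty$ and $n\ge3$ the orthogonal projection of $B_p^n$ onto any hyperplane has the square negative correlation property with respect to every orthonormal basis. For $p>2$ we find the largest covariance of two squared orthogonal marginals over all hyperplanes, together with all the maximizers. For $1\le p<2$ and $n$ large, every hyperplane projection fails the property in some orthonormal basis.
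\end{abstract}
\maketitle

\section{Introduction and notation}

Given a random vector $X$ in a Euclidean space, put
$$
f(\eta_1,\eta_2)=\E\langle X,\eta_1\rangle^2\langle X,\eta_2\rangle^2-\E\langle X,\eta_1\rangle^2\,\E\langle X,\eta_2\rangle^2 .
$$
The vector has the square negative correlation property (SNCP) in an orthonormal basis if $f\le0$ on each pair of distinct basis vectors. A convex body has the property if its uniform distribution does.

Anttila, Ball and Perissinaki \cite{ABP} used the SNCP of $B_p^n$, the unit ball of $\ell_p^n$, in the canonical basis $\{e_i\}$ to study its marginals. Wojtaszczyk \cite{W} proved it in the same basis for generalized Orlicz balls; see also \cite{PW}. It is much more restrictive to require it in \emph{every} orthonormal basis. Alonso-Guti\'errez and Bastero \cite{AB1} showed that all hyperplane projections of the cube meet this requirement. Alonso-Guti\'errez and Bernu\'es \cite[Theorem 1.1]{AGB} showed that on $B_p^n$, $p\ge2$, every orthonormal pair satisfies
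$$
f(\xi_1,\xi_2)\le f(\eta_1,\eta_2)\le f(e_1,e_2)<0,\qquad \xi_1=\tfrac{e_1+e_2}{\sqrt2},\quad \xi_2=\tfrac{e_1-e_2}{\sqrt2}.
$$
This covers the projections onto coordinate hyperplanes. They also considered the hyperplane $(1,\dots,1)^\perp$ for $n\ge n_0(p)$.

Much of this work was motivated by the variance conjecture, which was studied for hyperplane projections of $B_p^n$ in \cite{AB2}. That conjecture has since been proved \cite{KL}, as have its extension to quadratic forms \cite{L} and the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL}). These results hold for all log-concave vectors, and they do not determine the sign of $f$.

\medskip
In Section 3 we treat all hyperplanes in all dimensions. For $\theta\in S^{n-1}$, let $f_\theta$ be the function $f$ of a random vector uniform on the orthogonal projection $P_{\theta^\perp}B_p^n$. Thus $f_{e_n}$ corresponds to $B_p^{n-1}$. Let $g,g_1,\dots,g_n$ be independent with density proportional to $e^{-|t|^p}$, and write
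$$
h_i=\sgn(g_i)|g_i|^{p-1},\qquad W=\sum_{i=1}^n\theta_ih_i,\qquad \omega_i=\frac{\E|W-\theta_ih_i|}{\E|W|}.
$$

\begin{thm}\label{main}
Let $2<p<\infty$, $n\ge3$ and $\theta\in S^{n-1}$. Every orthonormal pair $\eta_1,\eta_2\in\theta^\perp$ satisfies
\begin{equation}\label{eq:main}
f_\theta(\eta_1,\eta_2)\le f_{e_n}(e_1,e_2)-2\big(f_{e_n}(e_1,e_2)-f_{e_n}(\xi_1,\xi_2)\big)\sum_{i=1}^n\omega_i\,\eta_1(i)^2\eta_2(i)^2 .
\end{equation}
In particular $f_\theta(\eta_1,\eta_2)\le f_{e_n}(e_1,e_2)<0$. The value $f_{e_n}(e_1,e_2)$ is attained exactly when $\theta,\eta_1,\eta_2$ have pairwise disjoint supports.
\end{thm}

For $\theta=e_n$, \eqref{eq:main} is an equality. It is the identity \cite[Proposition 3.1]{AGB} from which the theorem quoted above is deduced. Since the projections of $B_2^n$ are Euclidean balls, we obtain the following.

\begin{cor}
For $2\le p<\infty$ and $n\ge3$, every hyperplane projection of $B_p^n$ has the SNCP in every orthonormal basis of the hyperplane.
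\end{cor}

The exponent $2$ cannot be lowered.

\begin{thm}\label{small}
Let $1\le p<2$. There is $n_0(p)$ such that, for all $n\ge n_0(p)$ and all $\theta\in S^{n-1}$, some orthonormal pair in $\theta^\perp$ satisfies $f_\theta(\eta_1,\eta_2)>0$.
\end{thm}

Theorem \ref{small} corrects the range $p<2$ of \cite[Corollary 1.2]{AGB}, which concerns the diagonal hyperplane. In Lemmas 4.6 and 4.9 of the arXiv version of that paper, a monomial $x_1^2x_2^2$ is replaced by $x_1x_2^2$, and this changes the leading term. We use nothing from that section.

We start from the probabilistic representation of \cite{BN,AB2}, as \cite{AGB} does. The use of the Fourier transform and of complete monotonicity for projections of $B_p^n$ goes back to Barthe and Naor \cite{BN}; see also \cite{ENT}. The new ingredient is Proposition \ref{key}. It says that the Fourier transforms associated with the Hermite polynomials in $g$ of degree at most four are the moments of a positive measure, up to an error with a favourable average. This turns the covariance estimate into the positivity of the integral of a square. The proposition is proved in Section 4.

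\section{Preliminary results}

Write $G=(g_1,\dots,g_n)$, $h=\sgn(g)|g|^{p-1}$, and
$$
r=1/p,\quad c=1-r,\quad d=1-2r,\quad \nu=4r-1,\quad \sigma^2=\E g^2,\quad \kappa=3\sigma^4-\E g^4 .
$$
We have $\E|g|^\alpha=\Gamma(r+\alpha r)/\Gamma(r)$. By \cite[Lemma 2.3]{AGB}, $\kappa>0$ for $p>2$ and $\kappa<0$ for $1\le p<2$. Let $\E_\theta Y=\E(Y|W|)/\E|W|$. The next lemma follows from \cite[Lemmas 2.1 and 2.2]{AGB} and the independence of $G/\|G\|_p$ and $\|G\|_p$.

\begin{lemma}[\cite{BN,AB2}]\label{rep}
If $X$ is uniform on $P_{\theta^\perp}B_p^n$ and $\phi$ is a homogeneous polynomial of degree $k$ on $\theta^\perp$, then
$$
\E\phi(X)=L_k\,\E_\theta\phi(P_{\theta^\perp}G),\qquad L_k=\Gamma\big(1+\tfrac{n-1}p\big)\big/\Gamma\big(1+\tfrac{n-1+k}p\big).
$$
\end{lemma}

Strict log-convexity of $\Gamma$ gives $L_4<L_2^2$. Stirling's formula gives $L_4/L_2^2\to1$ as $n\to\infty$.

We regard $a=(a_0,\dots,a_4)\in\R^5$ as the linear functional $x^k\mapsto a_k$ on polynomials of degree at most four. Call it \emph{nondegenerate} if $a_0>0$ and $a_0a_2>a_1^2$, and set
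$$
\Delta(a)=\inf\{a(Q^2): Q\text{ a real monic quadratic polynomial}\}.
$$
Nondegenerate vectors form a convex cone. The function $\Delta$ is superadditive, positively homogeneous and invariant under translations of $x$. Replacing $a_k$ by $t^ka_k$, $t\neq0$, multiplies it by $t^4$. If $a$ is nondegenerate, the Gauss quadrature at the roots of the minimizing $Q$ is a positive measure with two atoms and moments
\begin{equation}\label{eq:gauss}
a_0,\ a_1,\ a_2,\ a_3,\ a_4-\Delta(a).
\end{equation}

For $0<r<1/2$ we shall need the constants
\begin{gather*}
J=1-\frac{\sigma^2\Gamma(c)}{\Gamma(1+r)},\qquad \Sigma=\frac{\Gamma(3r)\Gamma(3c)}{\Gamma(r)\Gamma(c)},\\
K=\frac{\Gamma(2d)\Gamma(1+3r)}{2c\,\Gamma(2-r)}\,J,\qquad \tau=\frac{\sigma^2\Gamma(2d)}{\Gamma(d)}.
\end{gather*}

\begin{lemma}\label{gamma}
Let $0<r<1/2$.
\begin{enumerate}
\item[(i)] $\frac{2d}{1+2d}\le J\le\frac23$ and $4\Sigma\ge1+\frac79d^2$.
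\item[(ii)] $K\ge0.326$ on $[\frac14,\frac13]$. Outside $(\frac14,\frac13)$,
$$K\ge K_0(r):=\frac{1+0.64(1-3r)(1-4r)}{2c(3-4r)}.$$
\item[(iii)] On $(0,\frac14]$ the function $\tau$ is decreasing, and
$$3(1+3r)\tau=1-r+4r^2+\vartheta\,r(5r-1)\quad\text{with }|\vartheta|\le0.1.$$
\item[(iv)] $0.18\le\tau\le0.2$ on $[\frac15,\frac25]$, and $0.2\le\tau\le r/2$ on $[\frac25,\frac12)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For positive numbers with $x+y=x'+y'$, Euler's product gives
\begin{equation}\label{eq:euler}
1+Z\le\frac{\Gamma(x)\Gamma(y)}{\Gamma(x')\Gamma(y')}\le e^Z,\qquad Z=\sum_{k\ge0}\frac{x'y'-xy}{(k+x)(k+y)} .
\end{equation}

(i) We have $(1-J)^{-1}=\Gamma(r)\Gamma(1+r)/(\Gamma(3r)\Gamma(1-r))$, for which $Z=2d$. Also $3(1-J)=\Gamma(1+3r)\Gamma(1-r)/\Gamma(1+r)^2\ge1$. By the triplication formula, $4\Sigma=\prod(1-9d^2/l^2)^{-1}$, where $l$ runs over the integers $l\ge5$ prime to $6$. This is at least $1+(\pi^2-9)d^2$.

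(ii) By (i),
$$K\ge\frac{1}{2c(3-4r)}\cdot\frac{\Gamma(1+3r)\Gamma(3-4r)}{\Gamma(2)\Gamma(2-r)}.$$
Here $Z=(1-3r)(1-4r)S$ with $S\ge\sum_{k\ge0}(k+2)^{-2}>0.64$. On $[\frac14,\frac13]$ we have $S\le1$, and so $Z\ge-1/48$.

(iv) The multiplication formulas show that $\tau$ is a constant multiple of
$$(27/16)^r\,\Gamma(r+\tfrac13)\Gamma(r+\tfrac23)\Gamma(\tfrac32-2r),$$
so it is convex. Its values at $0,\frac15,\frac14,\frac13,\frac25,\frac12$ are
$$\tfrac13,\quad\tfrac15,\quad0.1906\ldots,\quad0.1886\ldots,\quad\tfrac15,\quad\tfrac14 .$$
Chords give the upper bounds, and their prolongations give the lower bounds. The monotonicity in (iii) follows as well.

(iii) We have $3(1+3r)\tau=(1-r^2)\Pi$, where
$$\Pi=\frac{\Gamma(2+3r)\Gamma(3-4r)}{\Gamma(2+r)\Gamma(3-2r)}.$$
Here $Z=2r(5r-1)S$. The denominators in $S$ lie between $(k+\frac{15}8)(k+\frac{23}8)$ and $(k+\frac52)^2$, so $0.49\le S\le\frac8{15}$. By \eqref{eq:euler}, $(\Pi-1)/Z$ lies in $[0.97,1]$ for $r<\frac15$ and in $[1,1.04]$ for $\frac15<r\le\frac14$. In both cases $1+\vartheta=2S(1-r^2)(\Pi-1)/Z\in[0.9,1.1]$.
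\end{proof}

\section{The SNCP on hyperplane projections of $B_p^n$}

Let $H_k(x)=\E(x+\mathrm i\sigma N)^k$, with $N$ standard Gaussian. Thus $H_0=1$, $H_1=x$ and
$$
H_2=x^2-\sigma^2,\qquad H_3=x^3-3\sigma^2x,\qquad H_4=x^4-6\sigma^2x^2+3\sigma^4 .
$$
Define $m(s)\in\R^5$ by
$$
m_k(s)=(-\mathrm i)^k\,\E H_k(g)e^{\mathrm ish}\quad(k\le3),\qquad m_4(s)=\E H_4(g)e^{\mathrm ish}+\kappa .
$$
Then $m(0)=(1,0,0,0,0)$ and $m_k(-s)=(-1)^km_k(s)$.

\begin{proposition}\label{key}
Let $2<p<\infty$. The function $m_0$ is positive and nonincreasing on $[0,\infty)$, and $m(s)$ is nondegenerate for $s\ne0$. For every nonincreasing $\Theta:(0,\infty)\to[0,1]$,
$$
\int_0^\infty\Theta(s)\,\Delta(m(s))\,\frac{ds}{s^2}\ge0 .
$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
For $s\neq0$ let $\pi_s$ be the measure associated with $m(s)$ in \eqref{eq:gauss}, and let $\pi_0$ be the unit mass at $0$. For $t\ge0$ put
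$$
\Pi_t=\bigotimes_{j}\pi_{t\theta_j},\qquad \Theta_i(t)=\prod_{j\ne i}m_0(t\theta_j).
$$
Write $Z_l=\langle G,\eta_l\rangle$ and $\varepsilon_i=\eta_1(i)^2\eta_2(i)^2$.

Consider the substitution $\prod y_j^{k_j}\mapsto\prod H_{k_j}(g_j)$. It amounts to setting $y=G+\mathrm i\sigma N$ and averaging over a standard Gaussian vector $N$. Since $\langle N,\eta_1\rangle$ and $\langle N,\eta_2\rangle$ are independent, it sends $\langle y,\eta_l\rangle^2$ to $Z_l^2-\sigma^2$, and $\langle y,\eta_1\rangle^2\langle y,\eta_2\rangle^2$ to
$$Y=(Z_1^2-\sigma^2)(Z_2^2-\sigma^2).$$
The coefficient of $y_i^4$ in the quartic is $\varepsilon_i$. Independence of the $g_j$ therefore gives
\begin{align*}
\E(Z_l^2-\sigma^2)\cos tW&=-\int\langle y,\eta_l\rangle^2\,d\Pi_t,\\
\E Y\cos tW&=\int\langle y,\eta_1\rangle^2\langle y,\eta_2\rangle^2\,d\Pi_t+\sum_i\varepsilon_i\Theta_i(t)\big(\Delta(m(t\theta_i))-\kappa\big).
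\end{align*}

Now use $|w|=\frac2\pi\int_0^\infty(1-\cos tw)t^{-2}dt$. The first identity yields
\begin{equation}\label{eq:second}
\E_\theta Z_l^2\ge\sigma^2 .
\end{equation}
Since $\pi_s$ has two atoms for $s\ne0$, equality holds only if $\eta_l$ and $\theta$ have disjoint supports. The second identity yields
$$
\E Y(1-\cos tW)\le-\sum_i\varepsilon_i\Big(\kappa\big(1-\Theta_i(t)\big)+\Theta_i(t)\Delta(m(t\theta_i))\Big).
$$
The function $\Theta_i$ is nonincreasing, and it is the characteristic function of $W-\theta_ih_i$. Integrating and applying Proposition \ref{key}, we get $\E_\theta Y\le-\kappa\sum\omega_i\varepsilon_i$. By Lemma \ref{rep} and \eqref{eq:second},
\begin{align*}
f_\theta(\eta_1,\eta_2)&=L_4\Big(\E_\theta Y-\prod_{l=1}^2(\E_\theta Z_l^2-\sigma^2)\Big)-(L_2^2-L_4)\prod_{l=1}^2\E_\theta Z_l^2\\
&\le-(L_2^2-L_4)\sigma^4-L_4\kappa\sum_i\omega_i\varepsilon_i .
\end{align*}

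If the support of $\theta$ misses those of $\eta_1$ and $\eta_2$, then $W$ is independent of $(Z_1,Z_2)$ and this is an equality. In particular
$$f_{e_n}(e_1,e_2)=-(L_2^2-L_4)\sigma^4,\qquad f_{e_n}(e_1,e_2)-f_{e_n}(\xi_1,\xi_2)=L_4\kappa/2>0,$$
which proves \eqref{eq:main}. If the maximum is attained, then \eqref{eq:second} is an equality for $l=1,2$. Hence $\theta_i=0$ and $\omega_i=1$ on the supports of $\eta_1$ and $\eta_2$, and all $\varepsilon_i$ must vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{small}]
After a permutation of coordinates, $|\theta_i|\le(n-2)^{-1/2}$ for $i\le3$. Choose a plane $E\subset\theta^\perp\cap\operatorname{span}\{e_1,e_2,e_3\}$. The average of $\sum\eta_1(i)^2\eta_2(i)^2$ over the orthonormal bases of $E$ is $\frac18\sum_{i\le3}|P_Ee_i|^4\ge\frac16$. Fix a basis for which the sum is at least $\frac16$.

We have $\E W^2=\E h^2$ and $\E W^4\le3\E h^4$, so H\"older's inequality bounds $\E|W|$ below in terms of $p$ only. Deleting the first three terms of $W$ shows that $\E_\theta\phi=\E\phi+O_p(n^{-1/2})$ for each monomial $\phi$ of degree at most four in $g_1,g_2,g_3$. By Lemma \ref{rep}, uniformly in $\theta$,
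$$
L_4^{-1}f_\theta(\eta_1,\eta_2)=-\kappa\sum_i\eta_1(i)^2\eta_2(i)^2+o(1)\ge|\kappa|/6+o(1).
$$
This is positive for large $n$.
\end{proof}

\begin{rmk}
For no $p>2$ does the SNCP in every basis extend to all codimensions. Project $B_p^{k+1}$ onto the span of $e_1+\dots+e_k$ and $e_{k+1}$. The result is $B_p^2$ stretched by $t=k^{1/2-1/p}$ along its first axis. If $X$ is uniform on $B_p^2$, the stretched body satisfies $t^{-4}f(\xi_1,\xi_2)\to\frac14\operatorname{Var}X_1^2>0$ as $k\to\infty$.
\end{rmk}

\section{The one-dimensional inequality}

This section contains the proof of Proposition \ref{key}, so $0<r<1/2$ throughout. We first write the five functions $m_k$ as scale mixtures of the single function
$$
\Psi(y)=\sum_{j\ge0}\frac{\Gamma((2j+3)c)}{(2j+1)!}(-y)^j,\qquad \Psi(s^2)=\frac1{cs}\int_0^\infty x\sin(sx)\,e^{-x^{1/c}}dx .
$$
As $1/c<2$, Bernstein's theorem gives $e^{-x^{1/c}}=\int e^{-ux^2}d\mu(u)$ for a probability measure $\mu$ on $(0,\infty)$. Hence
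$$\Psi(y)=\frac{\sqrt\pi}{4c}\int u^{-3/2}e^{-y/(4u)}\,d\mu(u).$$
It follows that $\Psi$ is completely monotone and vanishes at infinity. Moreover $\int_0^\infty\Psi=2\Gamma(c)$ and $\int_0^\infty s^6\Psi''(s^2)\,ds<\infty$.

Write $(x)_j=x(x+1)\cdots(x+j-1)$. On $(0,1)$ define
$$w_0(t)=\tfrac12(1+t)t^{r-1}(1-t)^{-\nu},\qquad w_1(t)=t^r(1-t)^{-\nu},$$
and, for $k=2,3,4$,
\begin{equation}\label{eq:w}
\begin{split}
w_k(t)={}&\binom k2\tau\sum_{j\ge0}\frac{(2r)_j}{j!}\,\frac{\epsilon_k(j+2r)}{j+k-2+r}\,t^{j+k-r-1}\\
&+\nu\sum_{j\ge0}\frac{(4r)_j}{j!}\,\frac{\epsilon_k(j+4r)}{j+k-2+3r}\,t^{j+k+r-1}+\mathbf 1_{k=4}\frac{\kappa\Gamma(2d)}{2c}\,t^{4c-1},
\end{split}
\end{equation}
where $\epsilon_2=\epsilon_3=1$ and $\epsilon_4(x)=x/(x+r)$. The series converge absolutely in $L^1(0,1)$. On $(1,\infty)$ put $w_k=0$ for $k\le3$ and $w_4(t)=cKt^{2c-1}$.

\begin{lemma}\label{mix}
For $s>0$ and $0\le k\le4$,
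$$
m_k(s)=\frac{(cs)^k}{c\,\Gamma(r)\Gamma(2d)}\int_0^\infty w_k(t)\,\Psi(s^2t^{2c})\,dt .
$$
\end{lemma}

\begin{proof}
We compare Taylor coefficients; $m_k$ and $\Psi$ are entire because $c<1$. Write $H_k=\sum_lH_{k,l}x^{k-l}$ and set
$$
N_k(z)=\sum_lH_{k,l}\Gamma(z+k+r-lr),\qquad \widehat w_k(z)=\frac{\Gamma(2d)\,(z+c)N_k(z)}{\Gamma(z+3c)\prod_{l=1}^k(z+lc)} .
$$
Then $N_k(2cj)=\Gamma(r)\,\E H_k(g)h^{k+2j}$. We claim that for $z\ge0$
\begin{equation}\label{eq:mellin}
\int_0^1w_k(t)t^z\,dt=\widehat w_k(z)+\mathbf 1_{k=4}\frac{cK}{z+2c}.
\end{equation}

For $k=0,1$ this is the Beta integral. For the other cases, note that the divided difference of $\mathrm B(\cdot,b)$ at positive nodes $z_0,\dots,z_l$ equals
$$(-1)^l\sum_{j\ge0}\frac{(1-b)_j}{j!}\prod_{i=0}^l\frac1{z_i+j}.$$
This follows from the binomial series for $b>0$, and extends analytically to $b>-l$. By continuity we may assume $r\ne\frac14$.

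For $k=2,3$ we have $\widehat w_k=E_k(z)/(z+2c)$, where
$$E_k(z)=-\nu \mathrm B(z+k+r,-\nu)-\tbinom k2\tau \mathrm B(z+k-r,d),\qquad E_k(-2c)=0 .$$
The divided difference of $E_k$ at $z,-2c$ gives \eqref{eq:mellin}. For $k=4$ we have $\widehat w_4=E_4(z)/((z+2c)(z+4c))$, where
\begin{gather*}
E_4(z)=4r\nu \mathrm B(z+4+r,-4r)+12r\tau \mathrm B(z+4-r,-2r)+3\sigma^4\Gamma(2d),\\
E_4(-4c)=-\kappa\Gamma(2d),\qquad E_4(-2c)=-2c^2K .
\end{gather*}
The last value comes from $N_4(-2c)=-c\,\Gamma(1+3r)J$. The divided difference at $z,-2c,-4c$ gives \eqref{eq:mellin}.

Taking $z=2cj$ proves the lemma for $k\le3$, since $\E H_2(g)=\E H_3(g)h=0$. For $k=4$ use also
$$
\int_1^\infty w_4(t)\Psi(s^2t^{2c})\,dt=\frac{K\Gamma(c)}{s^2}-cK\int_0^1t^{2c-1}\Psi(s^2t^{2c})\,dt .
$$
The second term cancels the last term of \eqref{eq:mellin}. The first produces the initial term $-\frac12s^2\,\E H_4(g)h^2$ of $m_4$.
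\end{proof}

The next three lemmas estimate $\Delta$ on certain integrals of $w=(w_0,\dots,w_4)$.

\begin{lemma}\label{total}
The vector $I=\int_0^1w(t)\,dt$ is nondegenerate, and $\Delta(I)\ge0$.
\end{lemma}

\begin{proof}
Put $x_k=c^kI_k/I_0$. By \eqref{eq:mellin}, $x_1=r$ and
\begin{align*}
x_2&=\tfrac r2\big(1+r-c(1-J)\big),\\
x_3&=\tfrac r6\big((1+r)_2-3(c)_2(1-J)\big),\\
x_4&=\tfrac r{24}\big((1+r)_3-6(c)_3(1-J)+9c\Sigma(1+J)\big).
\end{align*}
The corresponding central moments are $y_2=\frac12rcJ>0$, $y_3=\frac13rcd(3J-2)$ and
$$
y_4=\tfrac{rc}{24}\Big(\big(9\Sigma-\tfrac94\big)(1+J)-\tfrac{111}4d^2+\big(\tfrac{27}4+\tfrac{63}2d^2\big)J\Big).
$$
We have $\Delta(x)=y_4-y_2^2-y_3^2/y_2$ and $4rc=1-d^2$. Lemma \ref{gamma}(i) gives
$$
\frac{24}{rc}\Delta(x)\ge-26d^2+\frac{27+133d^2}4J-\frac32(1-d^2)J^2-\frac{16d^2(2-3J)^2}{3J}.
$$
The right side increases with $J\in(0,\frac23]$. At $J=2d/(1+2d)$ it equals
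$$
\frac d{1+2d}\Big(\frac{17-28d+23d^2}6-\frac{6d(1-d^2)}{1+2d}\Big).
$$
The first fraction in the bracket exceeds $1.4$. The second is at most $1.2$, because $5d^3-3d+1\ge0$ for $d\ge0$.
\end{proof}

For $0<v\le1$ define $U(v)\in\R^5$ by
$$U_k(v)=v^{1-k-r}\int_0^1w_k(vx)(1-x^{2c})\,dx .$$
To estimate it we use the notation
$$
[y]=\int_0^1x^{y-1}(1-x^{2c})\,dx=\frac{2c}{y(y+2c)},\qquad \{y\}=\frac{[y+2c]}y=\frac{2c}{y(y+2c)(y+4c)},
$$
together with
\begin{gather*}
u_0=\tfrac12[r],\qquad u_1=[1+r],\qquad \bar x=\frac{u_1}{u_0}=\frac{2r(2-r)}{(1+r)(3-r)},\\
\rho=v^{-2r}-1,\qquad T_\beta(y)=\sum_{j\ge1}\frac{(\beta)_j}{j!}v^j\{j+y\}.
\end{gather*}
The terms $j=0$ of \eqref{eq:w} will contribute
$$
q_2=\tau\{r\}+\nu\{3r\},\quad q_3=3\tau\{1+r\}+\nu\{1+3r\},\quad q_4=4\tau\{2+r\}+\tfrac45\nu\{2+3r\}.
$$
The remaining terms will be accounted for by
$$
B_k=b_k\tau v^{-2r}T_{2r}(k-2+r),\qquad A_k=\begin{cases}|\nu|\,T_{4r}(k-2+3r),&r\le\frac14,\\ \alpha_kT_\nu(k-2+3r),&r>\frac14,\end{cases}
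$$
where $(b_2,b_3,b_4)=(1,3,4.8)$ and $(\alpha_2,\alpha_3,\alpha_4)=(c,1+c,3)$. Finally, set
\begin{gather*}
n_k=q_k+B_k-A_k,\qquad V=n_2-\bar xu_1,\qquad C=n_3-\bar xn_2,\\
P=r\{r\}=\frac2{4+3c+1/c},\qquad \gamma=3\{1+r\}-\bar x\{r\}=\frac{2-3r}{4-3r}\{1+r\}.
\end{gather*}
The functions $\{1+r\}$, $\{2+r\}$ and $\gamma$ decrease with $r$, and $0<\gamma\le\frac1{15}$. We have $\frac14+\frac r{20}\le P\le0.264$ for $r\le\frac14$, and $0.263\le P\le0.268$ for $r\ge\frac14$.

\begin{lemma}\label{numbers}
The following bounds hold for all $v\in(0,1]$.
$$
\begin{array}{c|cccc}
r&n_2\le&V\ge&|C|\le&n_4\ge\\\hline
(0,1/4]&0.225&0.050&0.030&0.008\\
(1/4,1/3]&0.239&0.060&0.036&0.008\\
(1/3,0.4]&0.243&0.047&0.041&-0.009\\
(0.4,0.45]&0.249&0.047&0.053&-0.021\\
(0.45,0.5)&0.256&0.035&0.060&-0.031
\end{array}
$$
\end{lemma}

\begin{proof}
\emph{Common estimates.} We have
$$T_\beta(y)=\frac1{4c}\int_0^1x^{y-1}\big((1-vx)^{-\beta}-1\big)(1-x^{2c})^2\,dx .$$
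For $b,z\in(0,1]$, convexity of $\sinh$ gives $1-z^b\le bz^{(b-1)/2}(1-z)$. Use this with $(b,z)=(d,x)$ and $(b,z)=(\beta,1-x)$. Together with concavity of powers, it yields
$$
(1-x^{2c})\big((1-vx)^{-\beta}-1\big)\le v\beta x\,(1+dr+cdx)\big(1-\tfrac{1-\beta}2x\big).
$$
If $\beta\le2r$, the product of the last two factors is at most $c(3+2r)^2/8<\frac76$. If $\beta=4r\le1$, it is at most $1+dr+(cd+\frac\nu2)x\le\frac32$. Thus, with $\Lambda=\frac76$ or $\Lambda=\frac32$ respectively,
\begin{equation}\label{eq:T}
0\le T_\beta(y)\le\frac{\Lambda\beta v}{2(y+1)(y+1+2c)} .
\end{equation}
In particular
\begin{equation}\label{eq:B}
B_2\le\frac{7r\tau}{6(1+r)(3-r)},\qquad B_3\le\frac{7r\tau}{2(2+r)(4-r)} .
\end{equation}

Since $\{y+1\}\ge\frac y{y+3}\{y\}$ and $\bar x\le\min(\frac43r,\frac25)$, termwise comparison gives $\bar xB_2\le B_3$ and $\bar xA_2\le A_3$. Hence
\begin{equation}\label{eq:C}
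-A_3\le C-\tau\gamma-\nu(1-R)\{1+3r\}\le B_3,
\end{equation}
where
$$
R=\frac{\bar x\{3r\}}{\{1+3r\}}=\frac23\Big(1-\frac{cd}{3+2r-r^2}\Big)\Big(1+\frac7{8+2r-r^2}\Big).
$$
The first bracket increases from $\frac23$ to $1$, and the second lies in $[\frac95,\frac{15}8]$. This gives $\frac45\le R\le1+\frac r2$ for $r\le\frac14$, and $1\le R\le\frac54$ for $r\ge\frac14$. Also
\begin{equation}\label{eq:q}
q_2=P\Big(\frac{3\tau+\nu}{3r}-\nu\ell(r)\Big),\qquad \ell(r)=\frac{4(3-r)}{3(2+r)(4-r)},
\end{equation}
where $\ell$ is decreasing and $\frac12-0.3r\le\ell\le\frac12$.

\smallskip
\emph{The case $r\le\frac14$.} Put $z=1+3r$. By \eqref{eq:T},
$$zA_2\le r|\nu|,\qquad A_3\le\tfrac38r|\nu|,\qquad zA_4\le\tfrac15r(1+2r)|\nu| .$$
By Lemma \ref{gamma}(iii),
$$
|3z\tau-1+r|\nu||\le0.01,\qquad \Big|\frac{3\tau+\nu}{3r}-\frac{16r}{3z}\Big|\le\frac{1-3r}{30z}.
$$
So the bracket in \eqref{eq:q} is at most $\frac{131}{45}-\frac{77}{45z}-\frac{2z}3<0.78$. Since $B_2\le0.019$, we get $n_2\le0.225$.

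The same bracket, multiplied by $z$, is at least
$$\tfrac7{15}+\tfrac{139}{30}r-5.7r^2+3.6r^3\ \ge\ 0.46+3r.$$
Use the first bound with the part $\frac14$ of $P$, and the second with the part $\frac r{20}$. Moreover
$$z\bar xu_1=\frac{4r(2+3r-8r^2+3r^3)}{(3+2r-r^2)^2}\le0.9r.$$
Therefore
$$z(V-0.05)\ge0.0666-0.869r+2.72r^2+0.9r^3>0 .$$
For the last step, insert $r^3\ge0.3r^2-0.0225r$; the resulting quadratic has no real root.

Next, $0.039\le\gamma\le\frac{2-3r}{30}$ and $z\{1+3r\}\le\frac2{15}$. So \eqref{eq:B} and \eqref{eq:C} give
\begin{gather*}
zC\le0.02245+0.11363r+\tfrac2{45}r|\nu|\le0.03z,\\
-C\le z^{-1}\big(\tfrac2{75}|\nu|-0.012\big)+\tfrac38r|\nu|\le0.03 .
\end{gather*}
Finally, $\{2+r\}\ge c/24$ and $\frac45z\{2+3r\}\le\frac{cz}{15(2+3r)}\le0.034$. These yield
$$z(n_4-0.008)\ge0.013-0.199r+0.677r^2+1.37r^3>0,$$
where this time one inserts $r^3\ge0.2r^2-0.01r$.

\smallskip
\emph{The case $r>\frac14$.} Termwise, $B_k\ge b_k\tau\frac{2r}\nu T_\nu(k-2+3r)$. With $\tau\ge0.18$ and \eqref{eq:T}, this gives
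\begin{equation}\label{eq:A}
A_k-B_k\le\frac{7(\alpha_k\nu-0.36\,b_kr)_+}{12(k-1+3r)(k+1+r)}\quad(k=2,4),\qquad A_3\le\frac{7(1+c)\nu}{12(2+3r)(4+r)} .
\end{equation}
Logarithmic differentiation shows that the right sides of \eqref{eq:A}, those of \eqref{eq:B} for fixed $\tau$, and $\nu\{1+3r\}$ are nondecreasing in $r$. Also
$$
\bar xu_1=\frac{4rc}{(1+r)^2}\cdot\frac{2-r}{(3-r)^2}\le\frac12\cdot0.24=0.12,\qquad q_4\ge4\tau\{2+r\}\ge0.02 .
$$

In \eqref{eq:q}, use $\tau\le0.2$ and $\ell\ge0.4$ if $r\le0.4$, and use $\tau\le r/2$ and $\ell\ge0.38$ otherwise. The arithmetic--geometric mean inequality gives $q_2\le0.217$. For a lower bound on an interval, replace $\tau$ by its lower bound and $\ell$ by its value at the left endpoint. The bracket in \eqref{eq:q} is then concave in $r$. Lemma \ref{gamma}(iv) and evaluation at the endpoints give the following lower bounds for $q_2$, and upper bounds in the last five columns.
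$$
\begin{array}{c|cc|ccccc}
r&\tau&q_2&B_2&B_3&A_3&A_2-B_2&A_4-B_4\\\hline
(1/4,1/3]&[.18,.2]&.189&.022&.028&.025&.009&.012\\
(1/3,.4]&[.18,.2]&.184&.026&.033&.040&.017&.029\\
(.4,.45]&[.2,.225]&.188&.032&.041&.049&.021&.041\\
(.45,.5)&[.2,.25]&.177&.039&.050&.056&.022&.051
\end{array}
$$
In the same way, $\tau\gamma+\nu(1-R)\{1+3r\}$ lies in $[-0.001,0.008]$ for $r\le0.4$, and in $[-0.004,0.008]$ for $r>0.4$. Together with \eqref{eq:C}, these bounds give the last four rows of the statement.
\end{proof}

\begin{lemma}\label{partial}
The vector $U(v)$ is nondegenerate for $0<v\le1$. Moreover $\Delta(U(v))\ge-\Phi(v)$ for a continuous function $\Phi\ge0$ on $(0,1]$ such that
$$
\mathcal C(\Phi):=\frac{15c}2\int_0^1\Phi(v)v^{4r}dv+\frac32\Phi(1)\le K .
$$
\end{lemma}

\begin{proof}
If $r\le\frac14$, let $a=U(v)$. If $r>\frac14$, let $a$ be $U(v)$ minus the moment vector of the positive measure
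$$x^{r-1}\big((1-vx)^{-\nu}-1\big)(1-x^{2c})\,dx\quad\text{on }(0,1).$$
It suffices to prove the assertions for $a$. Termwise integration of \eqref{eq:w}, with $\kappa>0$, gives
\begin{equation}\label{eq:a}
a_2=n_2+\rho\tau\{r\},\qquad a_3=n_3+3\rho\tau\{1+r\},\qquad a_4\ge n_4+4\rho\tau\{2+r\}.
\end{equation}
Here we used $\frac45\le\epsilon_4(j+2r)$ for $j\ge1$, and $\epsilon_4\le1$. For $r>\frac14$ we also used
\begin{gather*}
\nu(4r)_j=(j+\nu)(\nu)_j,\qquad [j+k+r]=(j+k-2+3r)\{j+k-2+3r\},\\
(j+\nu)\epsilon_k(j+4r)-(j+k-2+3r)\ge-\alpha_k,
\end{gather*}
the last being an equality for $k=2,3$.

Write $a_0=\lambda_0u_0$ and $a_1=\lambda_1u_1$. If $r>\frac14$, then $\lambda_1=1\le\lambda_0$, and we put $\lambda=1$. If $r\le\frac14$, the weight $(1-vx)^{-\nu}$ is nonincreasing and lies between $1-x$ and $1$. Chebyshev's inequality and these bounds give
$$\lambda_1\le\min(1,\lambda_0),\qquad \lambda_1\ge\tfrac5{8+2r-r^2}\ge\tfrac{16}{27},\qquad \lambda_0\ge\tfrac8{8+2r-r^2}\ge\tfrac{128}{135},$$
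and we put $\lambda=\frac79$. In both cases $\lambda_0\ge\lambda$ and $(\lambda_1-\lambda)^2\le(\lambda_0-\lambda)(1-\lambda)$. Consequently, for real $s,t$,
$$
a_0s^2+2a_1st+a_2t^2\ge\lambda u_0(s+\bar xt)^2+(a_2-\bar xu_1)t^2 .
$$
Since $a_2-\bar xu_1\ge V>0$, the vector $a$ is nondegenerate. Apply the inequality to $Q=x^2+tx+s$ and minimize over $s+\bar xt$ and $t$. We get
$$
-\Delta(a)\le\frac{a_2^2}{\lambda u_0}+\frac{(C+\rho\tau\gamma)^2}{V+\rho\tau\{r\}}-a_4
\le\frac{a_2^2}{\lambda u_0}+\frac{C^2}V-n_4-\rho\tau\Big(4\{2+r\}-\frac{\gamma^2}{\{r\}}\Big).
$$
The last bracket is at least $\delta$, where $\delta=0.13$ for $r\le\frac14$ and $\delta=0.09$ otherwise. Let $\zeta=\frac{2-r}{c\lambda}$, so that $(\lambda u_0)^{-1}=\zeta r$. Take $M\ge n_2$ and $D\ge C^2/V-n_4$ as in the table below; these values come from Lemma \ref{numbers}. Define
$$\Phi(v)=\zeta r\big(M+\rho\tau P/r\big)^2+D-\delta\tau\rho .$$
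It is nonnegative because $2\zeta MP>\delta$. Direct integration gives
$$
\mathcal C(\Phi)=\frac{3(6-r)}2\cdot\frac{\zeta M^2r+D}{1+4r}+\frac{15rc}{(1+2r)(1+4r)}\,\tau\big(\zeta P(2M+4\tau P)-\delta\big).
$$

On each interval of the table, replace $\zeta$ and $\tau$ by the listed upper bounds (see Lemma \ref{gamma}). Replace $P$ by $0.264$ if $r\le\frac14$ and by $0.268$ otherwise. Each of the first two fractions is then monotone, and we bound it by its larger endpoint value. The third fraction is always at most $0.96$; in the first two rows it is at most $\frac58$ and $\frac78$. The last column follows from Lemma \ref{gamma}(ii), since $K_0\ge0.269$ on $(0,\frac14]$ and $K_0$ increases on $[\frac18,\frac12]$.
$$
\begin{array}{c|cccc|cc}
r&\zeta\le&\tau\le&M&D&\mathcal C(\Phi)\le&K\ge\\\hline
(0,1/16]&2.66&.334&.225&.010&.224&.269\\
(1/16,1/8]&2.76&.269&.225&.010&.259&.269\\
(1/8,1/6]&2.83&.229&.225&.010&.265&.274\\
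(1/6,1/5]&2.90&.211&.225&.010&.270&.284\\
(1/5,1/4]&3&.200&.225&.010&.285&.298\\
(1/4,1/3]&2.50&.200&.239&.014&.300&.326\\
(1/3,.4]&2.67&.200&.243&.045&.435&.450\\
(.4,.45]&2.82&.225&.249&.081&.590&.640\\
(.45,.5)&3&.250&.256&.134&.791&.893
\end{array}
$$
In every row $\mathcal C(\Phi)<K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
The assertions about $m_0$ follow from Lemma \ref{mix}, since $w_0>0$ on $(0,1)$ and $\Psi$ is positive and decreasing. Insert
$$\Psi(s^2x)=s^4\int_0^\infty(y-x)_+\Psi''(s^2y)\,dy$$
in that lemma. With a constant $c_p>0$, we obtain
\begin{equation}\label{eq:final}
m_k(s)=c_p(cs)^ks^4\int_0^\infty\Big(Y_k(y)+\mathbf 1_{k=4}\frac K4(y-1)_+^2\Big)\Psi''(s^2y)\,dy,
\end{equation}
where $Y(y)=\int_0^1(y-t^{2c})_+w(t)\,dt$.

For $y=v^{2c}\le1$ we have $Y_k(y)=v^{2c+r+k}U_k(v)$. For $y\ge1$ we have $Y(y)=U(1)+(y-1)I$. By Lemmas \ref{total} and \ref{partial}, each $Y(y)$ is nondegenerate, and hence so is $m(s)$ for $s\neq0$. The same lemmas and superadditivity of $\Delta$ give
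$$
\Delta(m(s))\ge c_pc^4s^8\int_0^\infty\chi(y)\Psi''(s^2y)\,dy,
$$
where
$$
\chi(y)=\begin{cases}-v^{6-r}\Phi(v),&y=v^{2c}\le1,\\ \frac K4(y-1)^2-\Phi(1),&y\ge1.\end{cases}
$$
There is $y_0\ge1$ such that $\chi\le0$ on $(0,y_0]$ and $\chi\ge0$ on $[y_0,\infty)$. The function $\chi(y)y^{-7/2}$ is absolutely integrable, with integral $\frac4{15}(K-\mathcal C(\Phi))\ge0$. The function
$$\Omega(y)=\int_0^\infty\Theta(s/\sqrt y)\,s^6\Psi''(s^2)\,ds$$
is bounded, nonnegative and nondecreasing. By Fubini's theorem,
\begin{align*}
\frac1{c_pc^4}\int_0^\infty\Theta(s)\Delta(m(s))\frac{ds}{s^2}&\ge\int_0^\infty\chi(y)y^{-7/2}\Omega(y)\,dy\\
&\ge\Omega(y_0)\int_0^\infty\chi(y)y^{-7/2}dy\ge0 .\qedhere
\end{align*}
\end{proof}

\end{document}
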